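\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\size}{\mathrm{size}}

\title{Average-Case Sample Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many examples must be kept in order to reconstruct a sample labeled by a
typical concept from a class of VC-dimension $d$? In the worst case the best
known bound is $O(d^2)$, and $2^{\Omega(d)}$ examples may be needed if the
reconstruction has to belong to the class. We show that on average the answer is
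essentially $d$. For every prior on the class there is a deterministic
\emph{proper} compression scheme, with no side information, that keeps
$d+O(\log d)$ examples in expectation on every set of points. Without properness
$d+O(1)$ examples suffice, which is optimal up to the additive constant.
We also consider arbitrary label sets, where a learnable class may have no
compression scheme of bounded size. With shared randomness, the average
compression size of every class under its hardest prior is within a constant
factor of its DS-dimension. In this sense, learning is equivalent to sample
compression on average.
\end{abstract}

\section{Introduction}

This paper studies the following question:
\begin{center}
can a typical concept be compressed to as many examples as the dimension of its class?
\end{center}

A sample compression scheme \citep{LW86} keeps a few examples of a labeled
sample, and recovers all the other labels from them. A class that has a scheme of
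bounded size is learnable. \citet{FW95} and \citet{War03} conjectured a precise
converse: every class of VC-dimension $d$ has a scheme of size $d$, or at least
of size $O(d)$. \citet{MY16} constructed schemes of size $2^{O(d)}$.
\citet{Cai26} reduced the size to $O(d^2\log^2 d)$, and subsequent preprints
reduced it to $O(d^2)$ (see \citealp{HS26}, for references).

Two natural forms of the converse are false. One asks for a \emph{proper} scheme,
whose reconstruction is a member of the class. The other allows more than two
labels, in which case learnability is characterized by the DS-dimension (see
Section~\ref{sec:prelim} for definitions).

\begin{theorem}[\citealp{HS26,Pab24,Pab26}]\label{thm:worst}
For every large $d$, there is a binary class of VC-dimension $d$ for which every
proper compression scheme has size $2^{\Omega(d)}$. For every $d\ge1$, there is a
class of DS-dimension $d$ for which every compression scheme keeps
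$\Omega(d\log m)$ examples of some samples of size $m$.
\end{theorem}

Compression also fails in the worst case when it is measured by the mutual
information between the input and the output of a learner \citep{BMNSY18,NSY18}.
\citet{NY19} responded with an average-case model. The concept is drawn from a
prior known to the learner, while the distribution of the points remains
adversarial. They proved that in this model a proper and consistent learner need
only reveal $O(d\log m)$ bits about a sample of size $m$.

We bring their model to sample compression. The dependence on $m$ cannot be
removed when we count bits (Proposition~\ref{prop:bits}). When we count examples
it disappears, and what remains is the bound that Floyd and Warmuth predicted,
including its leading constant:
\[
\text{VC-dimension } d\ \Rightarrow\ \text{compression to } d+O(1)
\text{ examples, on average.}
\tag{Theorem~\ref{thm:main}}
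\]
Properness, whose cost is exponential in the worst case, costs at most
$O(\log d)$ more examples. Both schemes are deterministic, use no side
information, and reconstruct every realizable sample exactly. The bounds hold for
every set of points, even one chosen with full knowledge of the scheme. Only the
concept is random.

If the compressor and the reconstructor share randomness, the second obstacle in
Theorem~\ref{thm:worst} disappears as well. For any number of labels,
\[
\text{average compression size}=\Theta(\text{DS-dimension}).
\tag{Theorem~\ref{thm:multi}}
\]

\subsection*{Related Work}

\subsubsection*{Sample Compression}

The closest work is by \citet{ZRL26}. Their Theorem~3 uses a prior to build an
improper scheme for a binary class. Its size on a sample is controlled by the
prior mass of the consistent concepts and by the number of sample points that the
prior separates. The size is $O(d)$, with a leading constant of $256$, when the
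mass is large enough relative to that number. An improper $O(d)$ bound on average
can plausibly be derived from their theorem. Our contributions are properness,
the sharp bound $d+O(1)$, and the multiclass theorem.

Several devices in Section~\ref{sec:types} already appear in their paper: a
random decoding table indexed by the cells of nested partitions, two extra points
that mark the depth of the partition, a random guess of the remaining parameters,
and the use of the number of kept examples to select a decoding rule. There are
two main differences. We fill the table with samples from the posterior, and
analyze it by a count that loses nothing in $d$. We also generate the partitions
from the very concepts that the table outputs, and this makes the scheme proper.
The best previous bound for proper compression of general VC classes is
$2^{O(d)}$ \citep{Che26}.

\subsubsection*{Learning with a Prior}

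\citet{HKS94} studied prediction when the concept is drawn from a prior. They
bounded the error of the Gibbs algorithm, which samples a concept from the
posterior, in terms of the VC-dimension. We use the Gibbs algorithm as a
reconstruction map.

\subsubsection*{Multiclass Learning}

The DS-dimension was introduced by \citet{DS14}, and \citet{BCDMY22} proved that
it is finite exactly for the PAC learnable classes. \citet{MY16} asked whether
compression size captures the complexity of multiclass learning. By
Theorem~\ref{thm:worst} it does not in the worst case. Our average-case answer
uses the linear-algebraic spanning argument behind the Sauer inequality of
\citet{HMMS26}; see also \citet{Pab26}.

\section{Preliminaries}\label{sec:prelim}

\subsubsection*{Notation}

The domain $\cX$ and the label set $\cY$ are finite or countable. We write $\log$
for $\log_2$ and $\Phi_d(m)=\sum_{i\le d}\binom mi$. All constants in $O(\cdot)$
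and $\Omega(\cdot)$ are absolute. If $Q$ is a distribution on $\cY^R$ and
$y\in\cY^T$ for some $T\subseteq R$, then $Q(y)$ is the probability that
$u\sim Q$ satisfies $u|_T=y$.

\subsubsection*{Learning Theory}

A class is a nonempty set $\CC\subseteq\cY^\cX$. A realizable sample is a
restriction $h|_S$, where $h\in\CC$ and $S\subseteq\cX$ is finite. When
$\cY=\{0,1\}$, the VC-dimension of $\CC$ is the largest size of a set $S$ with
$\CC|_S=\{0,1\}^S$.

A \emph{pseudo-cube} on $S$ is a finite nonempty $B\subseteq\cY^S$ such that for
every $u\in B$ and $x\in S$, some member of $B$ differs from $u$ exactly at $x$.
The DS-dimension of $\CC$ is the largest size of a set $S$ for which $\CC|_S$
contains a pseudo-cube on $S$.

We use three classical facts. In the first two, $\CC$ is a binary class of
VC-dimension $d$.
\begin{itemize}
\item[(F1)] If $|S|=m$ then $|\CC|_S|\le\Phi_d(m)\le(m+1)^d$ \citep{Sau72}.
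\item[(F2)] The dual class has VC-dimension less than $D:=2^{d+1}$ \citep{Ass83}.
So for all $h_1,\dots,h_n\in\CC$, there are at most $(n+1)^D$ vectors of the form
$(h_1(x),\dots,h_n(x))$.
\item[(F3)] Suppose that a countable family of events has at most $\Gamma$ traces
on any $2n$ outcomes, where $n\ge2/\epsilon^2$. In $n$ independent trials, with
probability at least $1-4\Gamma e^{-n\epsilon^2/8}$, the frequency of every event
in the family is within $\epsilon$ of its probability \citep{VC71}.
\end{itemize}

\subsubsection*{Sample Compression}

We identify a compression scheme with its reconstruction map $\rho$, which
extends every realizable sample $h|_T$ to a function $\rho(h|_T):\cX\to\cY$.
Given $h|_S$, the compressor keeps a smallest subsample from which $\rho$
recovers all the labels. Its size is
\[
\size_\rho(S,h)=\min\big\{|T|:\ T\subseteq S\text{ and }\rho(h|_T)
\text{ agrees with } h\text{ on } S\big\}.
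\]
The choice $T=S$ is always available, and $\size_\rho(S,h)$ depends only on
$h|_S$. The reconstructor receives an unordered set of labeled examples and
nothing else. The scheme is \emph{proper} if all values of $\rho$ are in $\CC$.
A scheme with \emph{shared randomness} is a random $\rho$, known to both sides
and independent of $S$ and $h$.

\subsubsection*{Average Size}

A \emph{prior} is a probability measure $\cP$ on $\CC$, with the $\sigma$-algebra
generated by the maps $h\mapsto h(x)$. The \emph{average size} of $\rho$ with
respect to $\cP$ is
\[
\sup_S\ \E_{h\sim\cP}\ \size_\rho(S,h),
\]
where $S$ ranges over all finite subsets of $\cX$. With shared randomness, the
expectation is also over $\rho$.

\section{Compression Games}

As in \citet{NY19}, the two models can be described as games between Learner and
Nature.

\subsubsection*{The Compression Game}
\begin{itemize}
\item A class $\CC$ is fixed, and Learner announces a scheme $\rho$.
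\item Nature chooses a finite set $S\subseteq\cX$ and a concept $h\in\CC$.
\item Learner's loss is $\size_\rho(S,h)$.
\end{itemize}

The sample compression conjecture and Theorem~\ref{thm:worst} concern the value
of this game. In the second game Nature keeps control of the points, but cannot
fit them to the concept.

\subsubsection*{The Average Compression Game}
\begin{itemize}
\item A class $\CC$ and a prior $\cP$ are fixed, and Learner announces a scheme
$\rho$.
\item Nature chooses a finite set $S\subseteq\cX$.
\item A concept $h\sim\cP$ is drawn, and Learner's loss is $\size_\rho(S,h)$.
\end{itemize}

Our main result gives Learner a nearly optimal pure strategy.

\begin{theorem}\label{thm:main}
Let $\CC\subseteq\{0,1\}^\cX$ have VC-dimension $d\ge1$, and let $\cP$ be a prior
on $\CC$. There are a deterministic proper scheme $\rho$ and a deterministic
scheme $\rho'$ such that for every finite $S\subseteq\cX$ and every $t\ge0$,
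\[
\Pr_{h\sim\cP}\big[\size_\rho(S,h)>d+t\big]=O(d^42^{-t/3})
\quad\text{and}\quad
\Pr_{h\sim\cP}\big[\size_{\rho'}(S,h)>d+t\big]=O(2^{-t/3}).
\]
In particular, $\rho$ has average size at most $d+O(\log(2d))$, and $\rho'$ has
average size at most $d+O(1)$.
\end{theorem}

The theorem is proved in Section~\ref{sec:types}. Since it holds for every $S$,
it also holds when the points are drawn, independently of $h$, from any unknown
distribution.

\begin{remark}
The term $d$ is necessary. Let $\CC$ consist of the indicators of the $d$-subsets
of $[m]$, let $\cP$ be uniform, and let $S=[m]$. Any $\rho$ recovers at most
$2^d\Phi_{d-1}(m)=o\big(\binom md\big)$ concepts from fewer than $d$ examples. So
the average size is at least $d-o(1)$ as $m\to\infty$.
\end{remark}

Shared randomness corresponds to a mixed strategy of Learner. With it we can
treat every class.

\begin{theorem}\label{thm:multi}
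Let $\CC\subseteq\cY^\cX$ have DS-dimension $d\ge1$.
\begin{enumerate}
\item Every prior on $\CC$ has a proper scheme with shared randomness of average
size at most $6d+2$. If $4\le|\cX|<\infty$, it also has a deterministic proper
scheme of average size $O(d+\log\log|\cX|)$.
\item For some prior on $\CC$, every scheme has average size at least $d/5$, even
with shared randomness. If $d=\infty$, there are priors that force an arbitrarily
large average size.
\end{enumerate}
\end{theorem}

The theorem is proved in Section~\ref{sec:gibbs}. Combined with \citet{BCDMY22},
it says that a class is PAC learnable if and only if all priors on it have
schemes with shared randomness of uniformly bounded average size.

\begin{remark}
Shared randomness without averaging is not enough. \citet{AHHM21} construct
partial binary concepts on $[n]$ such that every family of total functions
containing an extension of each of them has size $n^{(\log n)^{1-o(1)}}$ or more.
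\citet{Pab24} shows that they are realizable samples of a class of DS-dimension
one. Suppose that a random $\rho$ has expected size at most $k$ on each of these
at most $3^n$ samples. By Markov's inequality and a union bound, there are $2n$
values of $\rho$ such that each sample is compressed to at most $2k$ examples by
one of them. This yields a family of at most $2n(2n+1)^{2k}$ extensions, so
$k\ge(\log n)^{1-o(1)}$.
\end{remark}

\subsection*{Examples versus Bits}

In the average information game of \citet{NY19}, no bound in terms of $d$ alone
is possible.

\begin{proposition}\label{prop:bits}
For every prime $m$ there is a finite class $\CC$ of VC-dimension $2$ with the
following property. Let $\sigma_h$ consist of $m$ independent uniform points
labeled by $h$. Every randomized learner $A$ that outputs a member of $\CC$
consistent with its input satisfies
\[
\frac1{|\CC|}\sum_{h\in\CC}I(\sigma_h;A(\sigma_h))\ge\frac{\log m}{9}-1 .
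\]
\end{proposition}

\begin{proof}
Take the lines of a projective plane of order $m$, and let $h$ be uniform. A
point is positive with probability $\frac{m+1}{m^2+m+1}\in(\frac1{m+1},\frac1m)$.
So exactly one example is positive with probability at least
$\frac m{m+1}(1-\frac1m)^{m-1}\ge\frac2{3e}$. Given such a sample, at least two
of the $m+1$ lines through the positive point are consistent, and $h$ is uniform
among the consistent lines.

Let $\alpha_h$ be the probability that the output is a line other than $h$ whose
intersection with $h$ is a sample point. We have shown that
$\E_h\alpha_h\ge\frac1{3e}>\frac19$. If the output were independent of the
sample, this event would have probability at most $\frac m{m^2+m+1}<\frac1m$. The
data processing inequality for relative entropy gives
$I(\sigma_h;A(\sigma_h))\ge\alpha_h\log m-1$.
\end{proof}

\subsection*{Stability}

The exponential tails make the schemes insensitive to errors in the prior.
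Suppose that the schemes of Theorem~\ref{thm:main} are built for $\cP$, and that
the true prior has density at most $K$ with respect to $\cP$. The tail bounds
grow by a factor of at most $K$. So the bounds on the average size grow only by
an \emph{additive} $O(\log K)$.

\section{The Gibbs Reconstructor}\label{sec:gibbs}

The \emph{Gibbs reconstructor} is the following proper scheme with shared
randomness. Independently for every realizable sample $y\in\cY^T$, draw $\rho(y)$
from $\cP$ conditioned on $h|_T=y$. If this event has probability zero, use a
fixed consistent concept. Each subsample thus makes one guess at the labels of
the whole sample. A single guess is rarely right, but there are many subsamples.

Fix a set $R$ of $m$ points, a distribution $Q$ on $\CC|_R$, and a family $\cT$
of $M\ge1$ subsets of $R$. For $u$ in the support of $Q$, define its
\emph{score} $a(u)$, and let $\gamma$ be the mean inverse score:
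\[
a(u)=\sum_{T\in\cT}\frac{Q(u)}{Q(u|_T)},\qquad
\gamma=\E_{u\sim Q}\frac1{a(u)} .
\]
The score is the expected number of correct guesses. Throughout this section, $u$
ranges over the support of $Q$.

\begin{lemma}\label{lem:guess}
Let $w>0$. For $T\in\cT$ and $y\in\cY^T$ with $Q(y)>0$, let $g_{T,y}$ be
independent random variables such that
$\Pr[g_{T,u|_T}=u]\ge w\,Q(u)/Q(u|_T)$ for all $u$ and $T$. Call $u$
\emph{missed} if $g_{T,u|_T}\ne u$ for all $T\in\cT$, and let $Z$ be the total
$Q$-mass of the missed $u$. Then for every $b>0$,
\[
\E Z\le\frac{\gamma}{ew}
\qquad\text{and}\qquad
\Pr\Big[Z>\frac1w\Big(\gamma+\frac{2b}M\Big)\Big]\le e^{-b}.
\]
\end{lemma}

\begin{proof}
For fixed $(T,y)$, the events $g_{T,y}=u$ are disjoint. So for every finite set
$U$,
\begin{equation}\label{eq:miss}
\Pr[\text{all }u\in U\text{ are missed}]
=\prod_{T,y}\Big(1-\sum_{u\in U:\,u|_T=y}\Pr[g_{T,y}=u]\Big)
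\le\prod_{u\in U}e^{-wa(u)} .
\end{equation}
The first claim follows by taking $U=\{u\}$ and using $e^{-z}\le1/(ez)$.

Let $\lambda=wM/2$. Since $a(u)\ge MQ(u)$, we have $\lambda Q(u)\le wa(u)/2$.
Expand the product
\[
e^{\lambda Z}=\prod_u\Big(1+(e^{\lambda Q(u)}-1)\,\mathbf 1[u\text{ is missed}]\Big)
\]
and apply \eqref{eq:miss} to each of its nonnegative terms. Using
$e^z-1\le ze^z$ and then $e^{-z/2}\le1/z$, we get
\[
\E e^{\lambda Z}
\le\prod_u\Big(1+(e^{\lambda Q(u)}-1)e^{-wa(u)}\Big)
\le\exp\Big(\lambda\sum_uQ(u)e^{-wa(u)/2}\Big)
\le e^{\lambda\gamma/w}.
\]
Markov's inequality gives the second claim.
\end{proof}

\begin{lemma}\label{lem:vc}
If $\CC$ is binary of VC-dimension $d$, and all sets in $\cT$ have size $j$, then
$\gamma\le\Phi_d(m-j)/M$.
\end{lemma}

\begin{proof}
By the inequality of arithmetic and harmonic means,
$1/a(u)\le M^{-2}\sum_TQ(u|_T)/Q(u)$. Hence
$\gamma\le M^{-2}\sum_T\sum_uQ(u|_T)$. By (F1), each labeling of $T$ has at most
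$\Phi_d(m-j)$ extensions in $\CC|_R$. So $\sum_uQ(u|_T)\le\Phi_d(m-j)$ for every
$T$.
\end{proof}

The leading constant in Theorem~\ref{thm:main} comes from the inequality
\begin{equation}\label{eq:binom}
\binom mj\ \ge\ \Big(\frac mj\Big)^{j-d}\binom{m-j+d}{d}
\ \ge\ \Big(\frac mj\Big)^{j-d}\Phi_d(m-j)
\qquad(1\le d\le j\le m).
\end{equation}
The first step applies $\binom mj=\frac mj\binom{m-1}{j-1}$ repeatedly, and uses
$\frac{m-i}{j-i}\ge\frac mj$. The second follows from Vandermonde's identity.

\begin{remark}
Take $R=S$, $w=1$, and let $\cT$ consist of all $j$-subsets of $S$. The two
lemmas and \eqref{eq:binom} show that the Gibbs reconstructor of a binary class
satisfies
\[
\Pr_{\rho,h}\big[\size_\rho(S,h)>j\big]\le\frac1e\Big(\frac j{|S|}\Big)^{j-d}
\qquad(d\le j\le|S|).
\]
On every $S$, it therefore keeps at most $d$ examples with probability at least
$1-1/e$.
\end{remark}

\subsection*{More Labels}

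With many labels, $|\CC|_R|$ is not bounded in terms of $m$ and $d$. We replace
the counting in Lemma~\ref{lem:vc} by a matching.

\begin{lemma}\label{lem:ds}
Let $\CC$ have DS-dimension $d\ge1$, let $j\ge2d$ and $m\ge2j$, and let $\cT$
consist of all $j$-subsets of $R$. Then $\gamma\le2^{3d-j}$.
\end{lemma}

\begin{proof}
Let $B\subseteq\CC|_R$ be finite. We first show that the real functions on $B$
are spanned by those that depend on $d$ coordinates. Let $W\subseteq R$ have size
greater than $d$. No subset of $B|_W$ is a pseudo-cube on $W$. We can therefore
list $B|_W$ as $v_1,v_2,\dots$ and choose $x_i\in W$ so that no element after
$v_i$ agrees with $v_i$ on $W\setminus\{x_i\}$. The functions
$f_i(v)=\mathbf 1[v\text{ agrees with }v_i\text{ on }W\setminus\{x_i\}]$ form a
triangular system, so they span all functions on $B|_W$. Thus a function of the
coordinates in $W$ is a linear combination of functions of $|W|-1$ coordinates.
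Iterating proves the claim.

It follows that there are at least $|B|$ distinct pairs $(T,u|_T)$ with $|T|=d$
and $u\in B$, because their indicators span a space of dimension $|B|$. This is
Hall's condition. Each $u$ has finitely many such pairs, so Hall's theorem
applies even if the support of $Q$ is infinite \citep{Hal48}. It gives sets $T_u$
of size $d$ for which the pairs $(T_u,u|_{T_u})$ are distinct. Consequently,
\[
\sum_uQ(u|_{T_u})\le\sum_{|T|=d}\ \sum_{y\in\cY^T}Q(y)=\binom md .
\]
Counting only the sets $T\supseteq T_u$ gives
$a(u)\ge\binom{m-d}{j-d}Q(u)/Q(u|_{T_u})$. So
$\gamma\le\binom md/\binom{m-d}{j-d}$. Finally, since $m\ge2j$,
\[
\binom{m-d}{j-d}\ge2^{j-2d}\binom{m-j+d}{d}\ge2^{j-3d}\binom md .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Let $\rho$ be the Gibbs reconstructor, let $|S|=m$, and let $j\ge3d$. If
$m\ge2j$, apply Lemmas~\ref{lem:guess} and~\ref{lem:ds} with $R=S$, $w=1$,
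$g_{T,y}=\rho(y)|_S$, and $Q$ the law of $h|_S$. They show that more than $j$
examples are kept with probability at most $2^{3d-j}/e$. If $m<2j$, fewer than
$2j$ examples are kept. In both cases $\Pr[\size_\rho(S,h)>2j]\le2^{3d-j}/e$. So
the expected size is at most $6d+4/e$.

If $|\cX|=N$ is finite, we fix the randomness by a union bound, in the manner of
\citet{New91}. Use the second part of Lemma~\ref{lem:guess} with
$b=m\ln N+m+j$. The failure probabilities, over all $S$ and all $3d\le j\le m/2$,
sum to at most $\sum_{m,j\ge1}e^{-m-j}<1$. Since
$M=\binom mj\ge\frac mj2^{j-1}$, there is a fixed $\rho$ such that for all $S$
and all $j\ge3d$,
\[
\Pr_h[\size_\rho(S,h)>2j]\le2^{3d-j}+4j(\ln N+2)2^{-j}.
\]
Its average size is $O(d+\log\log N)$.

For the lower bound, let $B\subseteq\CC|_S$ be a pseudo-cube on a set $S$ of size
$r$. Choose a prior under which $h|_S$ is uniform on $B$. Fixing the labels of
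$j$ coordinates of $B$ leaves either nothing or a pseudo-cube on the other $r-j$
coordinates. By induction, the latter has at least $2^{r-j}$ elements. So
$|B|_T|\le2^{j-r}|B|$ whenever $|T|=j$. For a fixed $\rho$, each labeled
subsample recovers at most one member of $B$. Therefore
$\Pr_h[\size_\rho(S,h)=j]\le\binom rj2^{j-r}$, and by convexity
\[
8^{-\E\,\size_\rho(S,h)}\le\sum_j\binom rj2^{j-r}8^{-j}=(5/8)^r .
\]
Thus $\E\,\size_\rho(S,h)\ge r/5$ for every $\rho$, and so also for a random
$\rho$. Take $r=d$, or take $r$ arbitrarily large if $d=\infty$.
\end{proof}

\section{Compressing Using Types}\label{sec:types}

We now prove Theorem~\ref{thm:main}. The difficulty is that Nature sees $\rho$
before choosing $S$. In a large domain it may find points on which all the
guesses are wrong, and the union bound above pays for this with a term that
depends on $|\cX|$.

To remove this term, we take all guesses from one list of concepts. Points on
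which an initial part of the list agrees can be treated as a single point, at no
cost to properness. We show that every $S$ has an initial part with two
properties. It is long enough to represent $\cP$ on $S$. It is also short enough,
compared with the number of points of $S$ that it distinguishes, for a union
bound to succeed.

\subsection*{The List}

Recall that $D=2^{d+1}\ge4$. For every integer $\ell\ge1$, called a \emph{level},
let $n_\ell=2^{20d^2\ell}$. Given a list $h_1,h_2,\dots$, let $\cP_\ell$ be the
law of $h_i$ for a uniform $i\in[n_\ell]$. For two priors, let
$\Delta_R(\cP,\cP')$ be the total variation distance between the two laws of
$h|_R$.

\begin{lemma}\label{lem:list}
There is a list $h_1,h_2,\ldots\in\CC$ such that
$\Delta_R(\cP,\cP_\ell)\le D^{-\ell}$ for every level $\ell$ and every
$R\subseteq\cX$ with $|R|\le D^{\ell+1}$.
\end{lemma}

\begin{proof}
Draw the $h_i$ independently from $\cP$. Fix $\ell$, and put $n=n_\ell$,
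$m=D^{\ell+1}$ and $\epsilon=D^{-\ell}$. Consider the countable family of events
that are determined by the labels of at most $m$ points. On $2n$ given concepts,
the trace of such an event is specified by the label vectors of the $m$ points,
and by a set of the labelings that occur on these points. By (F1) and (F2), the
number of traces is at most
\[
\Gamma=(2n+1)^{Dm}\,2^{(m+1)^d}.
\]
Let $z=2^{d^2\ell}\ge2^\ell$. Then $n=z^{20}$, $D\le z^2$, $m\le z^4$,
$(m+1)^d\le z^5$ and $\epsilon^{-2}\le z^4$. So $\ln\Gamma\le23z^7$, while
$n\epsilon^2/8\ge z^{13}\ge64z^7$. By (F3), level $\ell$ fails with probability
at most $4e^{-41z^7}$. These probabilities sum to less than one.
\end{proof}

Fix such a list. The \emph{$n$-type} of a point $x$ is the vector
$(h_1(x),\dots,h_n(x))$, and its \emph{level-$\ell$ type} is its $n_\ell$-type.
By (F2),
\begin{equation}\label{eq:types}
\text{the number of level-$\ell$ types is at most }
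(n_\ell+1)^D\le e^{15Dd^2\ell}.
\end{equation}
The next lemma chooses the level for a given $S$. It does not involve $|S|$.

\begin{lemma}\label{lem:level}
Let $S\subseteq\cX$ be finite, and let $m_\ell$ be the number of level-$\ell$
types that occur in $S$. For every integer $\tau\ge1$ there is a level $\ell$
such that $\Delta_S(\cP,\cP_\ell)\le2\cdot4^{-\tau}$, and such that $\ell=\tau$
or $m_\ell\ge D^\ell$.
\end{lemma}

\begin{proof}
Let $\ell$ be the largest level above $\tau$ with $m_\ell\ge D^\ell$, and let
$\ell=\tau$ if there is none. Let $r\ge\ell$, and let $R\subseteq S$ contain one
point of each level-$(r+1)$ type that occurs in $S$. Then $|R|<D^{r+1}$. Each of
$h_1,\dots,h_{n_{r+1}}$ is constant on every such type. So under both $\cP_r$ and
$\cP_{r+1}$, the labeling $h|_S$ is the same function of $h|_R$. By
Lemma~\ref{lem:list},
\[
\Delta_S(\cP_r,\cP_{r+1})\le\Delta_R(\cP_r,\cP_{r+1})\le D^{-r}+D^{-r-1}.
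\]
The same lemma shows that $\Delta_S(\cP_r,\cP)\to0$ as $r\to\infty$. Summing over
$r\ge\ell$ gives $\Delta_S(\cP_\ell,\cP)\le2D^{-\ell}\le2\cdot4^{-\tau}$.
\end{proof}

\subsection*{The Table}

The \emph{depth} $s(T)$ of a finite set $T$ is the least $n\ge0$ such that the
points of $T$ have distinct $n$-types. It is $\infty$ if there is no such $n$. If
$s(T)<\infty$, the \emph{key} of a labeling $y\in\{0,1\}^T$ is the set
\[
\big\{\big(\text{the $s(T)$-type of }x,\ y(x)\big):x\in T\big\}.
\]
There are countably many keys. A \emph{table} assigns to each key a level $\ell$
and an ordering of $[n_\ell]$. Given a table, define $\rho(y)$ for a realizable
$y\in\{0,1\}^T$ as follows.
\begin{itemize}
\item If $|T|$ is odd, output the first concept in the list that is consistent
with $y$.
\item If $|T|$ is even and $s(T)<\infty$, scan $h_1,\dots,h_{n_\ell}$ according
to the level and the ordering assigned to the key of $y$. Output the first
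concept that is consistent with $y$.
\item If these rules give no output, output a fixed member of $\CC$ that is
consistent with $y$.
\end{itemize}
This is a deterministic proper scheme.

\begin{lemma}\label{lem:table}
There is a table with the following property. Let $\ell$ be a level, let $j\ge2$
be even, and let $R$ consist of $m\ge j$ points with distinct level-$\ell$ types.
Let $h\sim\cP_\ell$. Except with probability at most
\[
\eta(\ell,j,m)=\ell(\ell+1)\,
\frac{\Phi_d(m-j)+32Dd^2\ell m}{\binom{m-2}{j-2}},
\]
there is $T\subseteq R$ with $|T|=j$ and $s(T)=s(R)$ such that $\rho(h|_T)$ is
one of $h_1,\dots,h_{n_\ell}$ and agrees with $h$ on $R$.
\end{lemma}

\begin{proof}
Choose the entries of the table independently. Each key receives level $\ell$
with probability $w_\ell=\frac1{\ell(\ell+1)}$, and then a uniformly random
ordering of $[n_\ell]$.

Fix $\ell$, $j$ and $R$, and let $s=s(R)$, so that $1\le s\le n_\ell$. Some two
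points of $R$ have the same $(s-1)$-type. Let $\cT$ consist of the
$M=\binom{m-2}{j-2}$ subsets of $R$ of size $j$ that contain these two points.
Every $T\in\cT$ has depth exactly $s$. The points of $R$ have distinct $s$-types,
so distinct pairs $(T,y)$ with $T\in\cT$ have distinct keys.

Let $Q$ be the law of $h|_R$ under $\cP_\ell$. For $y\in\{0,1\}^T$ with $Q(y)>0$,
let $g_{T,y}=\rho(y)|_R$ if the key of $y$ has level $\ell$, and let
$g_{T,y}=\bot$ otherwise. These variables are independent. In a uniformly random
ordering, the first consistent index is uniform among the consistent indices.
Hence
\[
\Pr[g_{T,u|_T}=u]=w_\ell\,Q(u)/Q(u|_T).
\]
Apply Lemmas~\ref{lem:guess} and~\ref{lem:vc} with $b=16Dd^2\ell m$. The missed
mass exceeds $\eta(\ell,j,m)$ with probability at most $e^{-b}$.

Suppose that we replace each point of $R$ by another point of the same
level-$\ell$ type. This changes neither the depths, nor the keys, nor the values
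of $h_1,\dots,h_{n_\ell}$, so it does not change the missed mass. It is therefore
enough to treat one $R$ for each set of $m$ level-$\ell$ types. By
\eqref{eq:types}, and since $Dd^2\ell m\ge4\ell m\ge\ell+j+m$, the total failure
probability is at most
\[
\sum_{\ell}\ \sum_{2\le j\le m}e^{15Dd^2\ell m}\,e^{-16Dd^2\ell m}
\le\sum_{\ell,j,m\ge1}e^{-\ell-j-m}<1 .\qedhere
\]
\end{proof}

\subsection*{The Two Schemes}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\rho$ be the scheme given by the table of Lemma~\ref{lem:table}. Fix a
nonempty finite $S$ and an even integer $k\ge d+8$, and put $\tau=k-d$. Let
$\ell$ be the level given by Lemma~\ref{lem:level}. The size of a scheme depends
only on $h|_S$. At the cost of $2\cdot4^{-\tau}$ in probability, we may therefore
assume that $h\sim\cP_\ell$.

Let $R\subseteq S$ contain one representative of each level-$\ell$ type that
occurs in $S$, and let $m=|R|$. By the definition of types,
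\begin{equation}\label{eq:lift}
\text{if two of }h_1,\dots,h_{n_\ell}\text{ agree on }R,
\text{ then they agree on }S .
\end{equation}
Let $q=\max\{m/k,2\}$. We claim that $\ell\le\tau q$. This is clear if
$\ell=\tau$. Otherwise $D^\ell\le m\le kq$, and so
\[
\ell\le\frac{\log(kq)}{d+1}\le\frac{k+q}{d+1}\le\tau+\frac q2\le\tau q .
\]

\medskip\noindent\emph{Many types: $m\ge2k$.}
By Lemma~\ref{lem:table} and \eqref{eq:lift}, we have $\size_\rho(S,h)\le k$
except with probability $\eta(\ell,k,m)$. Note that
$\ell(\ell+1)\le2\tau^2q^2$. Apply \eqref{eq:binom} to $m-2$ and $k-2$. It shows
that the first of the two terms of $\eta(\ell,k,m)$ is at most
\[
2\tau^2q^2\cdot q^{-(\tau-2)}\le32\tau^22^{-\tau}.
\]
For the second term, $\ell(\ell+1)\cdot32Dd^2\ell m=O(k^62^dq^4)$, while
\[
\binom{m-2}{k-2}\ge q^4\binom{m-6}{k-6}\ge q^4\binom{2k-12}{k-6}
\ge q^4\,\frac{4^{k-6}}{2k}.
\]
The second term is thus $O(k^72^{d-2k})=O(2^{-\tau})$. Altogether,
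$\eta(\ell,k,m)=O(\tau^22^{-\tau})$.

\medskip\noindent\emph{An intermediate number of types: $k<m<2k$.}
Here $\ell\le2\tau$. Let $j$ be the least even integer that is at least $m/2$.
Then $j\le k$, $\binom{m-2}{j-2}=\Omega(2^m/m)$ and $\Phi_d(m-j)\le2^{m/2}$. So
$\size_\rho(S,h)\le k$ except with probability
\[
\eta(\ell,j,m)=O\big(\tau^2m2^{-m/2}+\tau^3d^2m^22^{d-m}\big)=O(d^42^{-\tau/3}),
\]
where we used $d+\tau<m<4d\tau$.

\medskip\noindent\emph{Few types: $m\le k$.}
If $R=S$, keep all of $S$. Otherwise let $T$ be $R$, together with one more point
of $S$ if $m$ is even. As $|T|$ is odd, $\rho(h|_T)$ is the first consistent
concept in the list. It is among $h_1,\dots,h_{n_\ell}$, because $h$ is. By
\eqref{eq:lift}, $\size_\rho(S,h)\le k+1$.

\medskip
The three cases together give
\begin{equation}\label{eq:proper}
\Pr_{h\sim\cP}[\size_\rho(S,h)>k+1]=O(d^42^{-\tau/3}).
\end{equation}

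\medskip\noindent\emph{The improper scheme.}
The factor $d^4$ arose only for $m<2k$, and an improper scheme can treat this
range directly. Let $y\in\{0,1\}^T$ be realizable. If $s(T)=\infty$, set
$\rho'(y)=\rho(y)$. Otherwise, a point $x$ that has the same $s(T)$-type as a
point of $T$ receives the label of that point. Every other $x$ receives the label
\[
\rho(y)(x)\ \text{ if $|T|$ is even},\qquad
0\ \text{ if }|T|\equiv1\!\!\pmod 4,\qquad
1\ \text{ if }|T|\equiv3\!\!\pmod 4 .
\]

Return to $S$, $R$ and $h\sim\cP_\ell$. Suppose that $T\subseteq R$ and
$s(T)=s(R)$. The points of $R$ have distinct $s(T)$-types, and
$s(T)\le n_\ell$. So a point $x\in S$ has the same $s(T)$-type as a point of $T$
exactly when the representative of $x$ lies in $T$. In that case
$\rho'(h|_T)(x)=h(x)$. Two things follow. Every $T$ supplied by
Lemma~\ref{lem:table} works for $\rho'$ as well, so the bound for $m\ge2k$ is
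unchanged. Moreover, $T=R$ always works.

Now let $m<2k$, and let $\beta$ be a most frequent label of $h$ on $R$. Put in
$T$ the at most $k-1$ points of $R$ that have the other label. Add two points of
$R$ that force $s(T)=s(R)$. Then add at most three more points of $R$, so that
$|T|\equiv2\beta+1\pmod4$. If $R$ has too few points for one of these steps, take
$T=R$. In both cases $|T|\le k+4$. A point of $S$ whose representative is not in
$T$ has label $\beta$, and $\rho'$ gives it this label. Therefore
\begin{equation}\label{eq:improper}
\Pr_{h\sim\cP}[\size_{\rho'}(S,h)>k+4]=O(\tau^22^{-\tau}).
\end{equation}

For $t\ge13$, apply \eqref{eq:proper} and \eqref{eq:improper} with the largest
even $k\le d+t-4$. For smaller $t$ the tail bounds are trivial. Summing the tails
gives the bounds on the average size.
\end{proof}

\section{Discussion}

Nature has two resources in the compression game: the choice of the points, and
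the ability to coordinate them with the concept. Our results show that for binary
classes the first is worth only $d+O(1)$ examples. The exponential lower bound
for proper schemes depends on the second, and so must any counterexample to the
sample compression conjecture.

The conjecture itself is not settled here, because the exceptional concepts in
Theorem~\ref{thm:main} may depend on $S$. Three questions remain within the
average-case model.
\begin{enumerate}
\item Is the additive $O(\log d)$ needed for deterministic proper schemes? In our
proof it comes only from sets with slightly more than $d$ types.
\item Does every prior on a class of DS-dimension $d$ have a deterministic scheme
whose average size is bounded in terms of $d$ alone? Section~\ref{sec:types}
relies on (F2), which has no direct analogue when the number of labels is
unbounded.
\item For which priors can a good subsample be found efficiently? The Gibbs
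reconstructor needs only a sampler for the posterior, but the compressor searches
through all small subsamples.
\end{enumerate}

\end{document}
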